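# Almost All Graphs Need Extra Colors for the Minimum Sum Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal solution of the Minimum Sum Coloring Problem (MSCP) may use more colors than the chromatic number. Likewise, the partition into cliques that gives the best lower bound for MSCP (problem PCMSCP) may contain more cliques than a minimum partition. We prove that both phenomena occur in almost all graphs, with an excess between $n/(100\ln^3 n)$ and $n/(2\ln^3 n)$ on $n$ vertices. More generally, we determine the excess asymptotically for colorings of the random graph $G(n,p)$, and for clique partitions of its complement, for every fixed $0<p<1-e^{-2}$. The leading constants come from three convex programs, whose solutions are the limit distributions of the class sizes in optimal solutions. For each fixed $p>1-e^{-2}$, the excess is of smaller order along an infinite sequence of values of $n$.

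**Keywords:** Minimum Sum Coloring, Chromatic strength, Partition into cliques, Random graphs.

## 1. Introduction

The Minimum Sum Coloring Problem (MSCP), studied by Kubicka and Schwenk [10], asks for a proper coloring by positive integers with the smallest total. It differs from the Graph Coloring Problem (GCP) because additional colors can lower the total. The least number of colors in an optimal solution is the *chromatic strength* $s(G)$. Graphs with $s(G)>\chi(G)$ are constructed in [5, 9], upper bounds on $s(G)$ are given in [11], and computing $s(G)$ is NP-hard [14].

Moukrim, Sghiouer, Lucet and Li [12] bound the chromatic sum from below by partitioning the graph into cliques. They call the search for the best such bound Partition into Cliques for MSCP (PCMSCP). It has the same optimal solutions as cluster deletion, whose relation to MSCP is also studied in [2]. A nine-vertex example in [12] shows that the best partition need not have the fewest cliques. That paper treats MSCP and PCMSCP as one coloring problem with two objective functions, and tests both on random graphs, among other instances.

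We ask whether these disagreements with GCP are exceptional or typical. The first-order theory of random graphs does not decide this. By the theorem of Bollobás [1], any coloring of $G(n,1/2)$ with the fewest colors is within a factor $1+o(1)$ of the optimum for all three objectives.

Finer results are known for GCP. Heckel [7] determined $\chi(G(n,p))$ up to $o(n/\ln^2 n)$ for fixed $p$, and found a change of behavior at $p=1-e^{-2}$. Heckel and Panagiotou [8] proved an existence theorem for colorings with prescribed class sizes. It requires, among other conditions, that the size distribution decay faster than exponentially. They used it to obtain much sharper estimates for $p=1/2$. For that value of $p$, Petkov [13] locates the chromatic and cochromatic numbers on the scale $n/\ln^3 n$. We know of no corresponding result for the chromatic strength or for PCMSCP.

We show that for fixed $0<p<1-e^{-2}$, every optimal solution of MSCP or PCMSCP has $\Theta(n/\ln^3 n)$ more classes than necessary. We also determine the leading constants, the limit distributions of class sizes, and expansions of the two optimal values. GCP is included for comparison, and we claim no novelty for the value of $\chi(G(n,1/2))$.

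Section 2 defines the problems and states the main result. Section 3 studies the three limit distributions and gives the precise form of the result. Section 4 proves an existence theorem for colorings of all large induced subgraphs. Section 5 applies it to optimal colorings, and Section 6 concludes.

## 2. Three Coloring Problems

Let $G=(V,E)$ have $n$ vertices. A coloring is a partition of $V$ into independent sets $X_1,\dots,X_k$, of sizes $x_1\ge\dots\ge x_k$. Following [12], we evaluate it by

$$f_{GCP}=k,\qquad f_{MSCP}=\sum_{i=1}^k i\,x_i,\qquad f_{PCMSCP}=\sum_{i=1}^k\frac{x_i(x_i+1)}2 .$$

The minima of the first two functions are $\chi(G)$ and the chromatic sum $\Sigma(G)$. The colorings of $G$ are the clique partitions of its complement $\overline G$. The maximum of the third function is therefore the optimal value $\Sigma_{clique}(\overline G)$ of PCMSCP on $\overline G$, and $\chi(G)$ is the least number of cliques partitioning $\overline G$. We call a coloring *optimal* if it is optimal for one of the three objectives.

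From now on $G=G(n,p)$, where $p\in(0,1)$ is fixed and $n$ is large. An event holds *with high probability* (whp) if its probability tends to 1. Implicit constants may depend on $p$. We put

$$L=\ln n,\qquad b=\frac1{1-p},\qquad h=\frac{\ln b}2,\qquad \gamma=\frac{L-\ln(L/h)}h,$$

$$a=\lfloor\gamma+1/h\rfloor,\qquad \mu_n=a-\gamma\in(1/h-1,\,1/h].$$

The condition $p<1-e^{-2}$ is equivalent to $h<1$. The *deficit* of a class of size $u$ is $a-u$. The *deficit distribution* of a coloring is the law of the deficit of a uniformly chosen class.

**Theorem 1.** *Fix $0<p<1-e^{-2}$. There are constants $c,C>0$ such that whp the following hold.*

*(a) Every coloring that is optimal for MSCP or for PCMSCP has between $\chi(G)+cn/L^3$ and $\chi(G)+Cn/L^3$ classes. In particular, $s(G)-\chi(G)=\Theta(n/\ln^3n)$.*

*(b) Every coloring with $\chi(G)$ classes satisfies $f_{MSCP}\ge\Sigma(G)+cn^2/L^2$ and $f_{PCMSCP}\le\Sigma_{clique}(\overline G)-cn/L$.*

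*For $p=1/2$, statement (a) holds with $c=1/100$ and $C=1/2$.*

For $p=1/2$, both $G$ and $\overline G$ are uniformly distributed, so the theorem applies to almost all graphs.

## 3. Limit Distributions

In this section $h<1$ and $\mu\in[1/h-1,1/h]$, so $\mu>0$.

### 3.1. Feasible distributions

Let $\pi$ be a distribution on the integers, and let $I,I'$ be independent with law $\pi$. Write

$$y_j=\mathbb P(I\ge j),\qquad \Phi_j(\pi)=-y_j\ln y_j+h\sum_{i<j}(i-\mu)\pi_i .$$

As Lemma 3 will show, $\Phi_j$ is the exponential growth rate of the expected number of choices for the classes of deficit less than $j$.

**Definition 1.** *$\mathcal P_\mu$ is the set of distributions on $\{0,1,2,\dots\}$ that have mean $\mu$ and satisfy $\Phi_j\ge0$ for all $j$.*

If the mean is $\mu$, then $\Phi_j=0$ when $y_j=0$, and otherwise

$$\Phi_j=y_j\bigl(-\ln y_j-h\,\mathbb E[I-\mu\mid I\ge j]\bigr).\tag{1}$$

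We say that $\pi'$ is *less spread* than $\pi$ if it has the same mean and, for every real $t$, a value of $\mathbb E(I-t)_+$ that is no larger.

**Property 1.** *$\mathcal P_\mu$ is nonempty, convex and compact in total variation, and its members satisfy $y_j\le e^{-h(j-\mu)}$. A distribution on the nonnegative integers that is less spread than a member of $\mathcal P_\mu$ belongs to $\mathcal P_\mu$.*

*Proof.* The functions $\Phi_j$ are concave and continuous. Equation (1) gives the tail bound, and hence compactness.

Let $\pi^0$ be the law of mean $\mu$ on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. It has $\Phi_j=0$ when $y_j\in\{0,1\}$. Otherwise $j=\lceil\mu\rceil$ and

$$\Phi_j(\pi^0)=y_j\bigl(-\ln y_j-h(1-y_j)\bigr)>0.\tag{2}$$

Thus $\pi^0\in\mathcal P_\mu$.

For a law of mean $\mu$, put $U=1+h(I-\mu)$. Then $\Phi_j=y_j(1-\ln y_j)-\mathbb E[U1_{I\ge j}]$. We have

$$y(1-\ln y)=\inf_t\,(ty+e^{-t}),\qquad \mathbb E(U-t)_+=\max_j\bigl(\mathbb E[U1_{I\ge j}]-ty_j\bigr).$$

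So the constraints $\Phi_j\ge0$ are together equivalent to

$$\mathbb E(U-t)_+\le e^{-t}\quad\text{for all real }t.\tag{3}$$

The last assertion follows. ∎

### 3.2. Three convex programs

Define

$$H(\pi)=-\sum_i\pi_i\ln\pi_i,\qquad J(\pi)=H(\pi)-h\operatorname{Var}(\pi),\qquad Q(\pi)=\mathbb E\min(I,I')=\sum_{j\ge1}y_j^2 .$$

These functions are continuous on $\mathcal P_\mu$ by the tail bound. Since the mean is fixed, $H$ and $J$ are strictly concave. The function $Q$ is strictly convex.

**Definition 2.** *On $\mathcal P_\mu$, let $\pi^\chi$ be the unique maximizer of $J$, let $\pi^\Sigma$ be the unique minimizer of $Q$, and let $\pi^{cl}$ be the unique maximizer of $H$.*

**Proposition 1.** *Let $\psi(t)=ht-\ln t$, let $\mu'\ge1/h$ satisfy $\psi(\mu')=\psi(\mu)$, and let $\nu=\min(\mu+1,\mu')$. Then $\pi^{cl}$ is given by*

$$y_j=\frac\mu\nu\Bigl(1-\frac1\nu\Bigr)^{j-1}\qquad(j\ge1).$$

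*Proof.* Note that $\nu\ge1/h>1$ and $\nu\ge\mu$. We first maximize $H$ subject only to the mean and to $\Phi_1\ge0$.

Put $t=\mathbb E[I\mid I\ge1]=\mu/y_1\ge\mu$. By (1), $\Phi_1=y_1(\psi(\mu)-\psi(t))$, so the constraint is $t\le\mu'$. For given $t$, the entropy is largest when the law of $I$ given $I\ge1$ is geometric. This largest entropy is a concave function of $y_1$. It peaks at the geometric law on $\{0,1,\dots\}$, for which $t=\mu+1$. The best allowed choice is therefore $t=\nu$, which gives the stated law.

For this law,

$$\Phi_j/y_j=\Phi_1/y_1+(j-1)\bigl(-\ln(1-1/\nu)-h\bigr).$$

All the constraints thus hold if $\nu\le\nu_0:=1/(1-e^{-h})$. This is clear if $\mu\le\nu_0-1$. If $\mu>\nu_0-1$, the identity $\psi(\nu_0)=\psi(\nu_0-1)$ and the convexity of $\psi$ give $\mu'\le\nu_0$. ∎

**Proposition 2.** *The distribution $\pi^\chi$ differs from both $\pi^{cl}$ and $\pi^\Sigma$.*

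*Proof.* Write $\pi=\pi^\chi$. Its support is an interval. Otherwise we could move a little mass into a gap from both sides, preserving the mean. This stays in $\mathcal P_\mu$ by Property 1, and it increases $J$ because the entropy has infinite derivative.

If $\pi_{j-1},\pi_{j+1}>0$, we may also move mass $\varepsilon$ from each of $j-1$ and $j+1$ to $j$. The derivative of $J$ along this move is $\ln(\pi_{j-1}\pi_{j+1}/\pi_j^2)+2h$. By optimality,

$$\pi_{j+1}/\pi_j\le e^{-2h}\,\pi_j/\pi_{j-1}.\tag{4}$$

Proposition 1 now shows that $\pi\ne\pi^{cl}$.

Consider the reverse move, at a point $j\ge1$ of the support. It changes $Q$ by $-2\pi_j\varepsilon+2\varepsilon^2$, and the only constraints it affects are $\Phi_j$ and $\Phi_{j+1}$. To prove $\pi\ne\pi^\Sigma$, it suffices to find $j$ for which the move is feasible for small $\varepsilon$.

If the support is infinite, (4) gives $-\ln y_j/j\to\infty$ and $\mathbb E[I\mid I\ge j]=j+O(1)$. By (1), $\Phi_j>0$ for all large $j$, so any large $j$ will do.

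If the support is finite, let $j$ be its maximum. After the move, $\Phi_{j+1}=\varepsilon\bigl(\ln(1/\varepsilon)-h(j+1-\mu)\bigr)>0$. If $\Phi_j$ was positive, it remains so. If it was zero, then $\ln y_j=-h(j-\mu)$, and its derivative along the move is

$$1+\ln y_j+h(j-1-\mu)=1-h>0.\qquad∎$$

Call $\pi\in\mathcal P_\mu$ *strict* if it has finite support, $\pi_0,\pi_1>0$, and $\Phi_j>0$ whenever $0<y_j<1$.

**Lemma 1.** *The strict distributions are dense in $\mathcal P_\mu$.*

*Proof.* First mix the given law with a small amount of $\pi^{cl}$. We may then assume that $\pi_i>0$ for all $i\ge1$. We may also assume $\pi_0>0$, unless $\mu=1/h$.

In the case $\mu=1/h$, the proof of Proposition 1 shows that $\Phi_1\ge0$ forces $\pi_0=0$ throughout $\mathcal P_\mu$. The definition above must therefore be adjusted at this one value: *for $\mu=1/h$, "strict" requires $\pi_1,\pi_2>0$ in place of $\pi_0,\pi_1>0$.* Only the presence of two consecutive points in the support is used later.

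Next, for large $M$, replace the conditional law on $\{I\ge M\}$ by the law with the same mean on at most two consecutive integers. The result is less spread and has finite support.

Finally, mix with a small amount of $\pi^0$. Suppose that $0<y_j<1$ in the mixture. If the two components have different values of $y_j$, then $\Phi_j>0$ by the strict concavity of $-y\ln y$. Otherwise $\Phi_j>0$ by (2). ∎

### 3.3. Asymptotics of the optimal solutions

For real arguments, put

$$\phi(u)=\ln\Gamma(u+1)+hu(u-1),\qquad \Psi(k)=\ln n!-k\,\phi(n/k)-k\ln k+k .$$

When $n/k=\gamma+O(1)$, Stirling's formula gives

$$\Psi(k)=n\bigl(h(\gamma-n/k)+o(1)\bigr),\qquad \Psi'(k)=(1+o(1))L^2/h.\tag{5}$$

Hence $\Psi$ has a unique zero $k_*$ with $|n/k_*-\gamma|\le1$, and $n/k_*=\gamma+o(1)$.

**Theorem 2.** *Fix $0<p<1-e^{-2}$, and let $n\to\infty$ along a sequence on which $\mu_n\to\mu$. Let $\pi^*$ be $\pi^\chi$, $\pi^\Sigma$ or $\pi^{cl}$, for GCP, MSCP or PCMSCP respectively. Then whp every optimal coloring for that problem has a deficit distribution within $o(1)$ of $\pi^*$ in total variation, and its number of classes is*

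$$k_*-\bigl(J(\pi^*)+o(1)\bigr)\frac{h^2n}{L^3}.$$

*Moreover, whp*

$$\Sigma(G)=\frac{n^2}{2a}+\bigl(Q(\pi^\Sigma)+o(1)\bigr)\frac{n^2}{2a^2},\qquad \Sigma_{clique}(\overline G)=\frac n2\Bigl(\frac n{k_*}+1\Bigr)+\bigl(H(\pi^{cl})+o(1)\bigr)\frac n{2L}.$$

In particular, along such a sequence, whp

$$s(G)-\chi(G)\sim\bigl(J(\pi^\chi)-J(\pi^\Sigma)\bigr)\frac{h^2n}{\ln^3n},$$

and the constant is positive by Proposition 2.

## 4. Colorings with a Given Profile

### 4.1. General outline

In this section $p\in(0,1)$ is arbitrary. A *profile* is a nonincreasing sequence $x=(x_1,\dots,x_k)$ of positive integers, called its parts, with $x_1\le L/h$ and $|x|:=\sum x_i\le n$. There are $e^{O(L^2)}$ profiles. A *block* is a maximal run of equal parts. A *head* is a nonempty initial segment that consists of whole blocks, so $x$ is one of its own heads.

Let $k_u$ be the number of parts equal to $u$, and let $e(x)=\sum\binom{x_i}2$. For $m\ge|x|$, define

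$$F_m(x)=\ln\frac{(m)_{|x|}\;b^{-e(x)}}{\prod_i x_i!\,\prod_u k_u!},$$

where $(m)_r$ is the falling factorial. This is the logarithm of the expected number of unordered families of disjoint independent sets with profile $x$ in $G(m,p)$.

We show that a profile can be nearly realized whenever $F_m$ is sufficiently positive on each of its heads. Conditions on partial colorings already appear in [7, 8]. Unlike [8], we allow a few vertices to remain uncolored. In return, we need no condition on the decay of the profile, and the conclusion holds in all large induced subgraphs at once. Section 5.3 uses both features.

### 4.2. First moment

**Lemma 2.** *Whp $G$ has no independent set of size $a+3$, and every family of disjoint independent sets has a profile $x$ with $F_n(x)\ge-L^3$.*

*Proof.* For $u=a+O(1)$, Stirling's formula gives

$$\binom nu b^{-\binom u2}=n^{\gamma+1/h+1-u+o(1)}.\tag{6}$$

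This tends to zero for $u=a+3$. The second assertion follows from Markov's inequality and a union bound over the profiles. ∎

Put $\gamma_m=\gamma+\ln(m/n)/h$.

**Lemma 3.** *Let $n/L^5\le m\le n$. If $|x|=(1-y)m$ and all parts of $x$ are $a+O(\ln L)$, then, uniformly,*

$$\frac{F_m(x)}m=-y\ln y+\frac hm\sum_i x_i(\gamma_m-x_i)+o(1).$$

*Proof.* Stirling's formula gives

$$\ln(m)_{|x|}=|x|(\ln m-1)-my\ln y+O(L),$$

$$\phi(x_i)=x_i\bigl(\ln(L/h)-1+h(x_i-1)+o(1)\bigr).$$

There are $O(\ln L)$ blocks, each with $k_u=O(m/L)$. For each of them,

$$0\le k_uL-\ln k_u!\le k_u\ln(en/k_u)=O(m\ln L/L).$$

Hence $\sum_u\ln k_u!=kL+o(m)=h|x|+o(m)$. Combining the three estimates proves the lemma. ∎

### 4.3. Overlap of two families

Put

$$D=\lceil n/L^{20}\rceil,\qquad \lambda=L^{1/5},\qquad \eta=ne^{-\lambda}.$$

We will use the bound

$$\sum_{j\le t}\binom nj\le e^{\lambda t}(1+e^{-\lambda})^n\le e^{\lambda t+\eta}.\tag{7}$$

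**Definition 3.** *Let $n/L^5\le m\le n$. A profile $x$ is admissible for $m$ if $m-D\le|x|\le m$ and every head $z$ of $x$ satisfies $F_m(z)\ge m/L^{3/2}$.*

**Lemma 4.** *Let $x$ be admissible for $m$. Choose independently and uniformly two sequences $(X_i)$ and $(X'_i)$ of disjoint subsets of a set of size $N=m+D$, with $|X_i|=|X_i'|=x_i$. Let $Y=\sum_{i,j}\binom{|X_i\cap X'_j|}2$. Then*

$$\mathbb E\bigl[b^Ye^{Y/L^3}\bigr]\le e^{6\eta}.$$

*Proof.* Fix $(X_i)$ and put $B=be^{1/L^3}$. A *cell* is a subset $K$ of some $X_i$, with $|K|\ge2$, together with a label $j$. It *occurs* if $K\subseteq X'_j$. A collection of disjoint cells of total size $R$ occurs with probability at most $\prod(x_j)_{|K|}/(N)_R$.

Call a cell *large* if $|K|>0.9L/h$, and *small* otherwise. The intersections $X_i\cap X'_j$ of size at least 2 form an occurring collection. Its large cells lie in distinct sets $X_i$ and have distinct labels.

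If the large cells of a collection have total size $R'$, then $(N)_R\ge(m)_{R'}D^{R-R'}$, because $R\le N-D$. Summing over collections gives $\mathbb E B^Y\le T_1T_2$. Here $T_1$ and $T_2$ are the sums over collections of small and of large cells respectively, with denominators $D^{R-R'}$ and $(m)_{R'}$.

*Small cells.* We have

$$\ln T_1\le\sum_{2\le r\le0.9L/h}n^2\,(L/h)^{2r}B^{\binom r2}D^{-r}.$$

A term with $r\le30$ is at most $n^{2-r+o(1)}$. For $r>30$, the bound $B^{(r-1)/2}\le n^{0.9+o(1)}$ shows that the term is at most $n^{2-(0.1-o(1))r}\le1$. Thus $\ln T_1\le n^{o(1)}$.

*Large cells.* Let $\rho$ be a profile whose parts exceed $0.9L/h$. Let $M(\rho)$ count the unordered families of profile $\rho$ whose members lie in distinct sets $X_i$. For any one such family, the sum of $\prod(x_j)_{|K|}$ over the injective labelings equals $M(\rho)\prod\rho_i!\prod k_u(\rho)!$. Therefore

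$$T_2=1+\sum_\rho M(\rho)^2\exp\bigl(-F_m(\rho)+e(\rho)/L^3\bigr).\tag{8}$$

It suffices to bound each term by $e^{5\eta}$.

Fix $\rho$ with $\ell\ge1$ parts and $M(\rho)>0$. Then $\rho_i\le x_i$ for $i\le\ell$. Put $z=(x_1,\dots,x_\ell)$, $d=|z|-|\rho|$ and $u=x_\ell$. Let the block of $x$ containing position $\ell$ occupy the positions $\ell_1+1,\dots,\ell_2$, and put $\delta=\min(\ell-\ell_1,\ell_2-\ell)$. We need three estimates.

First, consider a family counted by $M(\rho)$, and let $A$ index the sets $X_i$ that it uses. Since $|A|=\ell$,

$$\sum_{i\le\ell_1,\ i\notin A}(x_i-u)+\sum_{i>\ell_2,\ i\in A}(u-x_i)=|z|-\sum_{i\in A}x_i\le d .$$

Every summand on the left is at least 1. So $A$ differs from $\{1,\dots,\ell_1\}$ in at most $\ell-\ell_1+2d$ elements, and from $\{1,\dots,\ell_2\}$ in at most $\ell_2-\ell+2d$ elements. The family is determined by $A$ and by at most $d$ omitted vertices. By (7),

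$$\ln M(\rho)\le(\delta+3d)\lambda+2\eta.\tag{9}$$

Second, we pass from $z$ to $\rho$ by $d$ unit decreases. Lowering a part from $r$ to $r-1>0.9L/h$ multiplies $(m)_{|z|}b^{-e(z)}/\prod z_i!$ by at least $b^{r-1}/n\ge n^{0.8}$. Also, every rearrangement of $z$ is a rearrangement of $\rho$ plus a nonnegative integer vector of sum $d$. Hence

$$\frac{\prod k_u(\rho)!}{\prod k_u(z)!}\le\binom{\ell+d-1}d\le\binom nd .$$

It follows that

$$F_m(\rho)\ge F_m(z)+0.8\,dL-d\lambda-\eta.\tag{10}$$

Third, put $g(j)=F_m(x_1,\dots,x_j)$, with $g(0)=0$. For $\ell_1\le j<\ell_2$,

$$g(j+1)-g(j)=\ln\binom{m-x_1-\dots-x_j}u-hu(u-1)-\ln(j+1-\ell_1).$$

These increments decrease by at least $u^2/m$ at each step. Put $w=\ell_2-\ell_1$ and $S=m/L^{3/2}$. Then $g(\ell)$ exceeds the linear interpolation of $g$ between $\ell_1$ and $\ell_2$ by at least

$$\frac{u^2}{2m}(\ell-\ell_1)(\ell_2-\ell)\ge\frac{u^2\delta w}{4m}.$$

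By admissibility, the interpolated value is at least $S$ if $\ell_1>0$, and at least $S\ell/w$ if $\ell_1=0$. In both cases,

$$F_m(z)\ge\frac{S\ell}{2\ell_2}+\delta\Bigl(\frac S{2w}+\frac{u^2w}{4m}\Bigr)\ge c_0\bigl(\ell L^{-1/2}+\delta L^{1/4}\bigr)\tag{11}$$

for a constant $c_0>0$. The last step uses $\ell_2\le m/u$, $u>0.9L/h$ and the arithmetic-geometric mean inequality.

Finally, $e(\rho)/L^3=O(\ell/L)$ and $\lambda=o(L^{1/4})$. So (9), (10) and (11) bound each term of (8) by $e^{5\eta}$. ∎

### 4.4. Realizing admissible profiles

We use Talagrand's convex distance inequality [15] in the following form. Let $\mathcal A,\mathcal B$ be events in a finite product probability space, and let $t>0$. Suppose that for every $\omega\in\mathcal B$ there is a nonnegative vector $w$ with $\|w\|_2\le1$ such that $\sum_{e:\,\omega_e\ne\omega'_e}w_e\ge t$ for all $\omega'\in\mathcal A$. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-t^2/4}$.

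Strengthening a weak second moment bound by concentration goes back to Frieze [6]. Using an overlap bound to control the concentration step is an idea of Talagrand for spin glasses, also used for directed polymers in [3].

**Theorem 3.** *Fix $p\in(0,1)$. Whp the following holds for every $W\subseteq V$ with $m=|W|\ge n/L^5$ and every profile $x$ admissible for $m$. There are disjoint independent sets $X_i\subseteq W$ with $|X_i|\le x_i$ and $\sum_i(x_i-|X_i|)\le2D$.*

*Proof.* Fix $W$ and $x$. Add $D$ auxiliary vertices to $G[W]$, with independent edges of probability $p$. Let $Z$ count the sequences of disjoint independent sets of sizes $x_1,\dots,x_k$ in the enlarged graph. For a pair $e$ of vertices, let $w_e$ be the proportion of these sequences in which $e$ lies inside one set, with $w=0$ if $Z=0$. In the notation of Lemma 4,

$$\mathbb EZ^2=(\mathbb EZ)^2\,\mathbb E\,b^Y,\qquad \mathbb E\bigl[Z^2\|w\|_2^2\bigr]=(\mathbb EZ)^2\,\mathbb E[Yb^Y].$$

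Jensen's inequality and Lemma 4 give

$$\exp\Bigl(\frac{\mathbb E[Yb^Y]}{L^3\,\mathbb E\,b^Y}\Bigr)\le\frac{\mathbb E[b^Ye^{Y/L^3}]}{\mathbb E\,b^Y}\le e^{6\eta}.$$

Thus $\mathbb E[Z^2\|w\|_2^2]\le6L^3\eta\,\mathbb EZ^2$. The event

$$\mathcal B=\{Z>0,\ \|w\|_2^2\le12L^3\eta\}$$

therefore carries at least half of $\mathbb EZ^2$. Since always $Z\le b^{e(x)}\mathbb EZ\le e^{nL}\mathbb EZ$, we obtain $\mathbb P(\mathcal B)\ge e^{-2nL}/2$.

Let $\mathcal A$ be the event that every sequence of disjoint sets of sizes $x_1,\dots,x_k$ has more than $D$ edges inside its sets. Take a graph in $\mathcal B$ and a graph in $\mathcal A$. Each sequence counted by $Z$ in the first graph contains, inside its sets, more than $D$ pairs on which the two graphs differ. By averaging, the pairs on which they differ have total $w$-weight more than $D$. Talagrand's inequality yields

$$\mathbb P(\mathcal A)\le2\exp\Bigl(2nL-\frac{D^2}{48L^3\eta}\Bigr)\le e^{-nL},$$

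since $e^\lambda$ exceeds every fixed power of $L$.

Outside $\mathcal A$, take a sequence with at most $D$ internal edges. Delete one end of each such edge, and all auxiliary vertices. A union bound over the $2^ne^{O(L^2)}$ choices of $(W,x)$ completes the proof. ∎

We call $G$ *typical* if it satisfies the conclusions of Lemma 2 and Theorem 3. Giving each uncovered vertex its own color, we obtain the following.

**Corollary 1.** *If $G$ is typical and $x$ is admissible for $|W|$, then $G[W]$ has a coloring with*

$$f_{GCP}\le f_{GCP}(x)+3D,\qquad f_{MSCP}\le f_{MSCP}(x)+O(nD),\qquad f_{PCMSCP}\ge f_{PCMSCP}(x)-O(LD).$$

## 5. Optimal Colorings

Throughout this section $G$ is typical. In Sections 5.1 to 5.4 we assume $h<1$, and the arguments are deterministic.

**Property 2.** *If the first $j$ classes are removed from an optimal coloring, the remaining classes form an optimal coloring of the subgraph they induce, for the same objective.*

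Indeed, a better coloring of that subgraph could be appended to the first $j$ classes.

### 5.1. Class sizes

**Lemma 5.** *If $m=|W|\ge n/L^5$, every optimal coloring of $G[W]$ has a class of size at least $\lfloor\gamma_m\rfloor-1$.*

*Proof.* Let $u=\lfloor\gamma_m\rfloor-1$. By Lemma 3, the profile with $\lfloor m/u\rfloor$ parts equal to $u$ is admissible. Corollary 1 gives a coloring with

$$f_{GCP}\le\frac mu+3D,\qquad f_{MSCP}\le\frac{m^2}{2u}+O(nD),\qquad f_{PCMSCP}\ge\frac{m(u+1)}2-O(LD).$$

A coloring whose classes have size at most $u-1$ has $f_{GCP}\ge m/(u-1)$, $f_{MSCP}\ge m^2/(2u-2)$ and $f_{PCMSCP}\le mu/2$. It is worse for all three objectives. ∎

Call a sequence of profiles with $|x|=n$ *regular* if the deficit $I$ of a uniformly chosen part satisfies $I\ge-2$ and $\mathbb E|I|^3=O(1)$. Such a sequence has a subsequence on which the law of $I$ converges. The mean, the variance, the entropy and $\mathbb E\min(I,I')$ then converge as well.

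**Lemma 6.** *The profiles of optimal colorings of $G$ form a regular sequence. If $\mu_n\to\mu$ and their deficit distributions converge to $\pi$, then $\pi$ is supported on the nonnegative integers and $\Phi_j(\pi)\ge0$ for all $j$.*

*Proof.* Let $m_j$ be the number of vertices in classes of deficit at least $j$. If $m_j\ge n/L^5$, Property 2 and Lemma 5 give $a-j\ge\gamma_{m_j}-2$. Hence $m_j=O(ne^{-hj}+n/L^5)$.

In particular, only $O(n/L^5)$ classes have size at most $a/2$. There are at least $n/(a+2)$ classes in total, so

$$\mathbb P(I\ge j)=O(e^{-hj}+L^{-4}).$$

Since $-2\le I\le a$, the sequence is regular.

For fixed $j$, apply Lemmas 2 and 3 to the classes of deficit less than $j$. This gives $\Phi_j(\pi)\ge0$. For $i\le-1$ we have $h(i-\mu)\le-1$, so

$$0\le\Phi_0\le-y_0\ln y_0-(1-y_0).$$

This forces $y_0=1$. ∎

### 5.2. Evaluation of a profile

**Lemma 7.** *Let $\mu_n\to\mu$. Consider a regular sequence of profiles whose deficit distributions converge to a law $\pi$ on the nonnegative integers, and put $\xi=LF_n(x)/(hn)$. Then*

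$$f_{GCP}=k_*+\frac{h^2n}{L^3}\bigl((1+o(1))\xi-J(\pi)+o(1)\bigr),\tag{12}$$

$$f_{PCMSCP}=\frac n2\Bigl(\frac n{k_*}+1\Bigr)+\frac n{2L}\bigl(H(\pi)-(1+o(1))\xi+o(1)\bigr),\tag{13}$$

$$f_{MSCP}=\frac{n^2}{2a}+\frac{n^2}{2a^2}\bigl(Q(\pi)+o(1)\bigr).\tag{14}$$

*If $\xi=O(1)$, then $\pi$ has mean $\mu$.*

*Proof.* The average part is $\bar u=n/k=a-\mathbb EI=\gamma+O(1)$, so $k\sim hn/L$. Stirling's formula gives

$$\sum_u\ln k_u!=k\ln k-k-kH(\pi)+o(k).$$

The second derivative of $\ln\Gamma(u+1)$ lies in $(0,1/u]$. Its first-order Taylor remainder at $\bar u$ therefore lies between $0$ and $(u-\bar u)^2/\bar u$. Hence

$$\sum_i\phi(x_i)=k\phi(\bar u)+hk\operatorname{Var}(\pi)+o(k).$$

It follows that $F_n(x)=\Psi(k)+kJ(\pi)+o(k)$. Together with (5), this gives (12).

Substituting (12) into $2f_{PCMSCP}=n+n^2/k+k\operatorname{Var}I$ gives (13). For (14), expand

$$2f_{MSCP}-n=\sum_{i,j}\min(x_i,x_j)=\frac{n^2}{(a-\mathbb EI)^2}\bigl(a-2\,\mathbb EI+\mathbb E\min(I,I')\bigr)$$

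in powers of $1/a$.

If $\xi=O(1)$, then (12) gives $n/k=n/k_*+O(1/L)=\gamma+o(1)$, so $\mathbb EI\to\mu$. ∎

### 5.3. Local improvement for MSCP

The quantity $\xi$ affects the number of colors in (12), but it does not appear in (14). Knowing $\Sigma(G)$ to this precision therefore does not determine $s(G)$. We control $\xi$ by recoloring induced subgraphs.

**Lemma 8.** *Let $m=|W|\ge n/L^3$, and let $x$ be the profile of a minimum sum coloring of $G[W]$. Then some head $z$ of $x$ has $F_m(z)<2m/L^{3/2}$.*

*Proof.* Suppose not, and put $t=\lfloor m/L^4\rfloor$.

*Case 1: some block other than the first has at least $2t$ parts.* Increase each of its first $t$ parts by one, and decrease each of its last $t$ parts by one, discarding zero parts. The resulting profile $x'$ satisfies $f_{MSCP}(x')\le f_{MSCP}(x)-t^2$.

The length of each head of $x'$ is within $t$ of the length of a head of $x$. It can therefore be obtained from that head by $O(tL)$ unit changes of parts. We perform the decreases first, so that the total never exceeds $m$. By the definition of $F_m$, each unit change alters $F_m$ by $O(L)$.

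The total alteration is $O(m/L^2)$, so $x'$ is admissible. Since $nD=o(t^2)$, Corollary 1 contradicts optimality.

*Case 2: every block other than the first has fewer than $2t$ parts.* These blocks cover $O(m/L^2)$ vertices. Let $u=x_1$, which is $a+O(\ln L)$ by Lemmas 2 and 5. The first head has $F_m>0$, so Lemma 3 gives $u\le\gamma_m+o(1)$.

Fix a small $\varepsilon>0$. Let $x'$ have parts $u+1$, $u$ and $u-1$, covering respectively $\varepsilon m$, $(1-3\varepsilon)m$ and $2\varepsilon m$ vertices, with the numbers of parts rounded down. By Lemma 3, the values of $F_m/m$ on its three heads are, up to $o(1)$, at least

$$-(1-\varepsilon)\ln(1-\varepsilon)-h\varepsilon,\qquad -2\varepsilon\ln(2\varepsilon)-h\varepsilon,\qquad h\varepsilon .$$

Since $h<1$, all three are positive for small $\varepsilon$, and $x'$ is admissible. Its sum is

$$\frac{m^2}2\Bigl(\frac{2\varepsilon-\varepsilon^2}{u+1}+\frac{(1-\varepsilon)^2-4\varepsilon^2}u+\frac{4\varepsilon^2}{u-1}\Bigr)+O(mL)=\frac{m^2}{2u}-\bigl(2\varepsilon-5\varepsilon^2+o(1)\bigr)\frac{m^2}{2u^2}.$$

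As $f_{MSCP}(x)\ge m^2/(2u)$, Corollary 1 again contradicts optimality. ∎

**Corollary 2.** *The profile of every minimum sum coloring of $G$ has $\xi=o(1)$.*

*Proof.* Remove a head given by Lemma 8. By Property 2 we may repeat this while at least $n/L^3$ vertices remain.

The largest remaining class size strictly decreases at each step. By Lemmas 2 and 5, at the start of each step it lies in an interval of length $O(\ln L)$. So there are $O(\ln L)$ steps.

If a profile consists of a head $z$ followed by $z'$, then $z$ and $z'$ have no part size in common, and

$$F_m(z,z')=F_m(z)+F_{m-|z|}(z').$$

The last remainder has $m<n/L^3$ vertices and contributes at most $\ln m!\le n/L^2$. Therefore

$$-L^3\le F_n(x)\le O\bigl(n\ln L/L^{3/2}\bigr)=o(n/L).\qquad∎$$

### 5.4. Proofs of the main theorems

*Proof of Theorem 2.* We first construct good colorings. Fix a strict $\pi\in\mathcal P_\mu$ and $\varepsilon>0$, and let

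$$k=\bigl\lfloor k_*+(\varepsilon-J(\pi))\,h^2n/L^3\bigr\rfloor .$$

Take $k$ parts, of which $k\pi_i+O(1)$ have deficit $i$, for each $i$ in the support of $\pi$. Since $ka-n=k(\mu+o(1))$, their total is $n+o(k)$. We make it exactly $n$ by moving $o(k)$ parts between two consecutive points of the support.

By (12), the resulting profile has $\xi\to\varepsilon$, so $F_n(x)\ge n/L^{3/2}$. By Lemma 3, each of its other heads has $F_n=n(\Phi_j(\pi)+o(1))$ for some $j$ with $0<y_j<1$. The profile is therefore admissible.

Apply Corollary 1, let $\varepsilon\to0$, and use Lemma 1. Each of the three optimal values is then at least as good as its expression in (12), (13) or (14) with $\xi=0$ and $\pi=\pi^*$.

Now take any sequence of typical graphs, with optimal colorings for one of the problems. By Lemma 6, every subsequence has a further subsequence on which the deficit distributions converge. The limit $\pi$ is supported on the nonnegative integers and satisfies all the constraints $\Phi_j\ge0$. By Lemma 2, $\xi\ge-o(1)$.

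For GCP, comparison with the constructed colorings gives

$$(1+o(1))\xi\le J(\pi)-J(\pi^\chi)+o(1).$$

Thus $\xi=O(1)$, and Lemma 7 shows that $\pi\in\mathcal P_\mu$. The right side is then at most $o(1)$, which forces $\xi\to0$ and $\pi=\pi^\chi$.

For PCMSCP, the same argument with (13) and $H$ gives $\xi\to0$ and $\pi=\pi^{cl}$.

For MSCP, Corollary 2 gives $\xi\to0$, so $\pi\in\mathcal P_\mu$. Comparison through (14) gives $Q(\pi)\le Q(\pi^\Sigma)$, and hence $\pi=\pi^\Sigma$.

In each case the limit does not depend on the subsequence. Lemma 7 now gives all the stated formulas. The errors are uniform because the typical graphs and their optimal colorings were arbitrary. ∎

*Proof of Theorem 1.* Suppose first that $\mu_n\to\mu$. By Proposition 2 and the uniqueness of the optimizers, the four numbers

$$J(\pi^\chi)-J(\pi^\Sigma),\qquad J(\pi^\chi)-J(\pi^{cl}),\qquad Q(\pi^\chi)-Q(\pi^\Sigma),\qquad H(\pi^{cl})-H(\pi^\chi)$$

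are positive. By the preceding proof and Lemma 7, the four differences in (a) and (b), divided by their stated orders, converge to fixed positive multiples of these numbers.

If no constants $c,C$ worked for all large typical graphs, one of these ratios would have a nonpositive or infinite limit along some sequence. Passing to a subsequence on which $\mu_n$ converges gives a contradiction. The constants for $p=1/2$ are obtained in the Appendix. ∎

### 5.5. Denser graphs

The bound $1-e^{-2}$ in Theorem 1 cannot be increased.

**Proposition 3.** *Fix $1-e^{-2}<p<1$. Along some infinite sequence of values of $n$, whp every optimal coloring has at most $\chi(G)+O(n/L^9)$ classes.*

*Proof.* Here $h>1$. Since $\gamma\to\infty$ with increments tending to zero, we can choose the sequence so that $\mu_n\to\mu\in(1/h-1,0)$.

By (6), the expected number of independent sets of size $a+1$ or $a+2$ is $n^{1/h-\mu+o(1)}$, and $1/h-\mu<1$. So whp these sets cover at most $D$ vertices, and $\chi(G)\ge(n-D)/a$. By Lemma 3, the profile with $\lfloor n/a\rfloor$ parts equal to $a$ is admissible.

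Suppose that a coloring has $m$ vertices in classes of size less than $a$. Then

$$f_{PCMSCP}\le\frac{n(a+1)}2-\frac m2+D .$$

List the vertices in order of color. The color of the $t$-th vertex is at least the sum of the reciprocal class sizes of the first $t$ vertices. This sum is at least $(t-D)/a+(t-n+m)_+/a^2$. Hence

$$f_{MSCP}\ge\frac{n^2}{2a}+\frac{m^2}{2a^2}-nD .$$

By Corollary 1, optimality for either objective forces $m=O(L\sqrt{nD})=O(n/L^9)$. The coloring has at most $n/a+m$ classes. ∎

## 6. Conclusion

In almost all graphs, neither the chromatic sum nor its best clique partition bound can be attained with the minimum number of classes. For $G(n,p)$ with fixed $0<p<1-e^{-2}$, the excess has order $n/\ln^3n$. GCP, MSCP and PCMSCP select their class sizes from the same convex set, by optimizing three different functions. The solution for PCMSCP is explicit and has a geometric tail. For MSCP we have characterized the solution, but have not found a closed form.

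These results are asymptotic and make no prediction for benchmark graphs with about a thousand vertices. The boundary case $p=1-e^{-2}$ remains open. So does the question of whether $s(G)=\chi(G)$ holds exactly along the sequences of Proposition 3.

## References

[1] B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 8:49–55, 1988.

[2] F. Bonomo, G. Durán, A. Napoli, and M. Valencia-Pabon. A one-to-one correspondence between potential solutions of the cluster deletion problem and the minimum sum coloring problem, and its application to $P_4$-sparse graphs. *Inf. Process. Lett.*, 115:600–603, 2015.

[3] P. Carmona and Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields*, 124:431–457, 2002.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[5] P. Erdős, E. Kubicka, and A. J. Schwenk. Graphs that require many colors to achieve their chromatic sum. *Congr. Numer.*, 71:17–28, 1990.

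[6] A. M. Frieze. On the independence number of random graphs. *Discrete Math.*, 81:171–175, 1990.

[7] A. Heckel. The chromatic number of dense random graphs. *Random Structures Algorithms*, 53:140–182, 2018.

[8] A. Heckel and K. Panagiotou. Colouring random graphs: Tame colourings. arXiv:2306.07253.

[9] T. Jiang and D. B. West. Coloring of trees with minimum sum of colors. *J. Graph Theory*, 32:354–358, 1999.

[10] E. Kubicka and A. J. Schwenk. An introduction to chromatic sums. In *Proc. 17th ACM Computer Science Conference*, pages 39–45, 1989.

[11] C. Lecat, C. Lucet, and C.-M. Li. Sum coloring: New upper bounds for the chromatic strength. arXiv:1609.02726.

[12] A. Moukrim, K. Sghiouer, C. Lucet, and Y. Li. Upper and lower bounds for the minimum sum coloring problem. Manuscript.

[13] S. Petkov. A full-sequence quantitative gap between the chromatic and cochromatic numbers of a random graph. arXiv:2608.30604.

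[14] M. R. Salavatipour. On sum coloring of graphs. *Discrete Appl. Math.*, 127:477–488, 2003.

[15] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

## 7. Appendix

Let $p=1/2$, so that $h=(\ln2)/2$ and $1/h=2.885\ldots$. Let $\pi$ be $\pi^\Sigma$ or $\pi^{cl}$. We show that for every $\mu\in[1/h-1,1/h]$,

$$0.012<h^2\bigl(J(\pi^\chi)-J(\pi)\bigr)<0.49 .\tag{15}$$

By Theorem 2, this gives the constants in Theorem 1.

A law on the integers with variance $v$ has entropy at most $\frac12\ln\bigl(17.08\,(v+1/12)\bigr)$, by the Gaussian maximum entropy bound [4]. So its value of $J$ is at most

$$r(v)=\tfrac12\ln\bigl(17.08\,(v+1/12)\bigr)-hv .$$

The function $r$ is always less than $1.14$, and it decreases for $v\ge1.4$.

*Upper bound.* The variable $U$ in (3) is nonnegative and has mean 1. Integrating (3) over $t\ge0$ gives $\mathbb EU^2\le2$. Thus $\operatorname{Var}(\pi)\le1/h^2$ and $J(\pi)\ge-1/h$. The upper bound in (15) follows from $h^2(1.14+1/h)<0.49$.

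*Lower bound.* Add an independent uniform element of $\{-1,0,1\}$ to a variable of law $\pi^0$, and call the resulting law $\tau$. It is less spread than the law of mean $\mu$ on $\{\lfloor\mu\rfloor-1,\lfloor\mu\rfloor+2\}$. The latter has mass $y\in[1/3,2/3)$ at its upper point. It belongs to $\mathcal P_\mu$ because $-\ln y\ge1.2(1-y)>3h(1-y)$. Hence $\tau\in\mathcal P_\mu$.

Using $H(\pi^0)\ge2\operatorname{Var}(\pi^0)$, we get

$$J(\pi^\chi)\ge J(\tau)=\ln3+\tfrac13H(\pi^0)-h\bigl(\tfrac23+\operatorname{Var}(\pi^0)\bigr)\ge\ln3-\tfrac23h>0.867 .$$

By Proposition 1, $Q(\pi)\le Q(\pi^{cl})=\mu^2/(2\nu-1)$, where $\nu\ge1/h$. Under $\pi$, therefore,

$$\mathbb E|I-I'|=2\bigl(\mu-Q(\pi)\bigr)\ge2\mu\Bigl(1-\frac\mu{2/h-1}\Bigr)>2.28 .$$

The last inequality follows from concavity in $\mu$ and the values at the two endpoints.

Let $q$ be the quantile function of $\pi$. The Cauchy–Schwarz inequality gives

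$$\mathbb E|I-I'|=2\int_0^1(2t-1)\bigl(q(t)-\mu\bigr)\,dt\le2\sqrt{\operatorname{Var}(\pi)/3}.$$

So $\operatorname{Var}(\pi)>3.89$, and $J(\pi)\le r(3.89)<0.762$. Since $h^2(0.867-0.762)>0.012$, this proves (15). ∎
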